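# AN EFFICIENT APPROXIMATION SCHEME FOR THE TRAVELING REPAIRMAN PROBLEM IN PLANAR AND MINOR-FREE GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $h$, we give a deterministic $(1+\epsilon)$-approximation algorithm for the weighted traveling repairman problem (TRP) on edge-weighted $K_h$-minor-free graphs. It runs in time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O(1)}$, where $|I|$ is the input size and its exponent does not depend on $\epsilon$. The result covers trees, planar graphs, and the Euclidean plane. It improves on the approximation schemes of Sitters for these three metrics, whose exponents grow with $1/\epsilon$. Under the exponential time hypothesis, the dependence on $\epsilon$ is optimal up to the degree of the polynomial, even on trees. The algorithm first finds, for every time scale, a short subgraph that contains the corresponding part of a near-optimal tour. It then embeds all these subgraphs simultaneously into one graph of treewidth $\mathrm{poly}(1/\epsilon,\log\log n)$, where $n$ is the number of vertices.

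**Key words.** traveling repairman, minimum latency, efficient approximation scheme, planar graphs, excluded minors, treewidth

**AMS subject classifications.** 68W25, 90C27, 05C83, 05C85

## 1. Introduction.

In the weighted traveling repairman problem (TRP), or minimum latency problem, a server leaves an origin $r$ and must visit a set of weighted points. The *completion time* $C(v)$ of a point is the distance traveled until it is reached, and one minimizes $\sum_v w_vC(v)$. In contrast with the traveling salesman problem (TSP), the cost of a detour depends on when it is made: an early detour delays almost every point.

For general metrics, Blum et al. [6] found the first constant factor approximation, and Chaudhuri et al. [9] reached the ratio 3.59. The problem is NP-hard already on trees [20]. Arora and Karakostas [3] gave quasi-polynomial time approximation schemes for trees and Euclidean spaces. Sitters [21] obtained a polynomial time approximation scheme (PTAS) for the weighted TRP on trees, in the Euclidean plane, and on planar graphs. In all three cases, the degree of the running time grows with $1/\epsilon$. Skachkov and Dorn [22] recently removed this dependence for Euclidean spaces of fixed dimension. We are not aware of an earlier result of that kind for planar graphs, or even for trees.

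Here we give a deterministic scheme with running time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O(1)}$ for every class of graphs that excludes a fixed minor. (See Theorem 2.2.) Vertex weights and edge lengths are arbitrary. The running time has the same form as that known for the subset TSP on these graphs [10, 15].

Our starting point is the decomposition of [21]. It reduces the TRP to instances in which the server starts at some time $L$ and all points lie on a path of length $\delta L$, where $\delta=2^{O(1/\epsilon^2)}$. One can then apply Klein's framework [15, 16]: compute a spanner, contract a cheap set of edges, and run a dynamic program. However, the spanner may have length $\delta L$, and only about $\epsilon L$ of it may be contracted. The treewidth bound is then proportional to $\delta$, and the running time is doubly exponential in $1/\epsilon$. We avoid this in two steps.

First, for every $t=2^iL$ we compute a set of points that can be connected with length $\mathrm{poly}(1/\epsilon)\,t$, such that one near-optimal tour serves only these points up to time $t$. (See Lemma 2.6.) This gives one short spanner per time scale. Discarding points in order to make a spanner short is familiar from prize-collecting problems [5]. The difficulty here is that a discarded point must still be served later, and going back for it delays the other points.

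Second, we embed the union of the spanners into a graph of small treewidth, so that the error in each spanner is small compared with its own length. (See Theorem 2.9.) Embeddings of minor-free graphs into polylogarithmic treewidth with expected distortion $1+\epsilon$ were introduced by Cohen-Addad et al. [11]. Le [18] recently achieved the optimal treewidth $O(\log n/\epsilon)$ and derived randomized schemes with running time $n^{O(1/\epsilon)}$ for problems such as the $k$-TSP. That treewidth is too large for our purpose. We reach $\mathrm{poly}(1/\epsilon,\log\log n)$ by asking for less: we bound only a weighted sum of detours, and we allow a negligible set of edges to be contracted.

**Efficient approximation schemes.** A PTAS is *efficient* if it runs in time $f(\epsilon)|I|^{O(1)}$ with an exponent independent of $\epsilon$. Throughout, $h\ge3$ is fixed and $0<\epsilon\le1$. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on $h$ and on nothing else. Logarithms have base 2, except for $\ln$.

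**Outline.** Section 2.1 recalls the reduction to bounded instances. Section 2.2 selects the points for each time scale, and section 2.3 gives the dynamic program. Section 2.4 states the embedding theorem and derives the approximation scheme. Section 2.5 treats the Euclidean plane and the lower bound. The embedding theorem is proved in section 3.

## 2. The traveling repairman problem.

**DEFINITION 2.1.** *An instance $I$ of the weighted TRP consists of a connected simple graph $G$ on $n$ vertices with positive integer edge lengths $c(e)$, an origin $r$, and integer vertex weights $w_v\ge0$. Let $d$ be the shortest path metric. The elements of $U=\{v\ne r\mid w_v>0\}$ are called points. A solution is an ordering $v_1,v_2,\ldots$ of $U$. With $v_0=r$, its completion times are $C(v_j)=\sum_{i=1}^j d(v_{i-1},v_i)$, and its value is $\sum_{v\in U}w_vC(v)$. The minimum value is denoted by* OPT.

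Edges of length zero can be contracted beforehand, and vertices of weight zero can be visited at the end. Any walk from $r$ through $U$ gives a solution of no greater value when the points are ordered by first visit. Numbers are encoded in binary.

**THEOREM 2.2.** *For every fixed $h$, there is a deterministic algorithm that, given $\epsilon$ and a weighted TRP instance $I$ on a $K_h$-minor-free graph, finds a $(1+\epsilon)$-approximate solution in time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O(1)}$.*

We use the following known results. All algorithms in the list are deterministic and run in polynomial time.

- **(K1)** The weighted TRP has an 8-approximation algorithm [2].
- **(K2)** Given a metric with vertex weights, a root, and a length bound, one can find a path from the root that respects the bound and has at least $1/\omega$ times the maximum possible weight, for an absolute constant $\omega$ [7]. (Weights can be made polynomial at the loss of a factor 2, by rounding them down to multiples of $1/(2n)$ times the largest weight within reach.)
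- **(K3)** Given terminals in a $K_h$-minor-free graph, one can find a subgraph that preserves their distances within a factor $1+\epsilon$ and is at most $\mathrm{poly}(1/\epsilon)$ times as long as their minimum Steiner tree [10, Theorem 1]. The planar case is from [15].
- **(K4)** Given a $K_h$-minor-free graph and an integer $q\ge2$, one can partition its edges into $q$ classes such that contracting any one class leaves treewidth $O(q)$ [13]. One can also partition its vertices into $q$ classes such that deleting any one class leaves treewidth $O(q)$ [12].
- **(K5)** For a graph of treewidth $t\ge1$, one can find a tree decomposition of width $O(t^2)$ [1]. A decomposition of width $t$ of an $N$-vertex graph can be turned into a rooted binary one of width $3t+2$ and depth $O(\log N)$ [8].
- **(K6)** There is a constant $c_h\ge1$ such that every simple $K_h$-minor-free graph on $N$ vertices has at most $c_hN$ edges [19].

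### 2.1. Reducing to bounded instances.

Put
$$a=\lceil160/\epsilon^2\rceil,\qquad \delta=2^a,\qquad m=2a.$$

**DEFINITION 2.3.** *A bounded instance is an instance together with a delay $L>0$, which is added to every completion time, such that some path of length at most $\delta L$ starts in $r$ and visits all points.*

We need the following *truncation* [21, Lemma 2.3]. Suppose that a path of length at most $B$ from $r$ through all points is given. Follow the longest prefix of a solution that has length at most $2B/\epsilon$. Then return to $r$, follow the given path, and return again. This closed tour has length at most $5B/\epsilon$. A point outside the prefix was reached after more than $2B/\epsilon$ and is now reached within $2B/\epsilon+2B$. Hence no completion time grows by more than a factor $1+\epsilon$.

The next lemma is Sitters' decomposition theorem. We include a proof to make the dependence on $\epsilon$ explicit. A similar derandomization appears in [22].

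**LEMMA 2.4.** *Given an $\alpha$-approximation algorithm for bounded instances on $G$, we can find a $(1+\epsilon)^2\alpha$-approximate solution for $I$ with at most $a\cdot n$ calls to it and $\mathrm{poly}(|I|,1/\epsilon)$ further time.*

*Proof.* Let $A(v)\ge1$ be the completion times given by (K1). For each $b\in\{0,\ldots,a-1\}$, do the following. For $j\ge0$, let
$$t_j=2^{a(j-1)+b},\qquad V_j=\{v\in U\mid t_j\le A(v)<t_{j+1}\}.$$
The instance $I_j$ with point set $V_j$ and delay $L_j=10t_j/\epsilon$ is bounded. Approximate every nonempty $I_j$, truncate with $B=t_{j+1}$, and concatenate the closed tours. Tour $j$ starts by time $\sum_{i<j}5t_{i+1}/\epsilon\le L_j$. So the value is at most
$$(1+\epsilon)\alpha\sum_j\mathrm{OPT}(I_j)\le(1+\epsilon)\alpha\Big(\mathrm{OPT}+\sum_jL_j\,w(V_j)\Big).$$
As $b$ varies, the number $t_j$ with $v\in V_j$ runs through the $a$ largest powers of 2 that do not exceed $A(v)$. Its average is at most $2A(v)/a$. The average of $\sum_jL_jw(V_j)$ is therefore at most $160\,\mathrm{OPT}/(\epsilon a)\le\epsilon\,\mathrm{OPT}$. Return the best of the $a$ solutions. ∎

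In sections 2.2 to 2.4 we consider a bounded instance, scaled so that $L=1$.

### 2.2. Selecting the points for each time scale.

It is convenient to allow the server to wait and to pass a point without serving it.

**DEFINITION 2.5.** *A timetable is a function $C:U\to\mathbb R$ such that $C(v)\ge1+d(r,v)$ and $|C(u)-C(v)|\ge d(u,v)$ for all $u,v\in U$. Its value is $\mathrm{val}(C)=\sum_vw_vC(v)$.*

For any $t\ge1$, the points with $C(v)\le t$, taken in order of $C$, form a path from $r$ of length at most $t-1$.

**LEMMA 2.6.** *In time $\mathrm{poly}(|I|,1/\epsilon)$ we can find sets $U_1,\ldots,U_m\subseteq U$, with $U_m=U$, such that the following hold:*

(i) *Each $U_i\cup\{r\}$ has a Steiner tree of length at most $\mathrm{poly}(1/\epsilon)\,2^i$.*

(ii) *There is a timetable $C$ of value at most $(1+5\epsilon)\mathrm{OPT}$, with all times at most $2^m$, in which $C(v)\le2^i$ implies $v\in U_i$ for all $v$ and $i$.*

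*Proof.* For $i\ge a$, let $U_i=U$. Property (i) holds for these sets because the instance is bounded.

Let $\theta=\epsilon/(8a)$. For $i<a$, put $t=2^i$ and start with $U_i=\emptyset$ and $R=\{v\in U\mid d(r,v)\le t\}$. As long as $w(R)>\theta w(U)/\delta^2$, apply (K2) with length bound $t/\theta$, counting only the weights in $R$. If the path found has weight less than $\theta w(R)/\omega$, then stop. Otherwise, move its points from $R$ to $U_i$ and repeat.

There are at most $1+(\omega/\theta)\ln(\delta^2/\theta)=\mathrm{poly}(1/\epsilon)$ iterations, which proves (i). The final set $R_i=R$ satisfies one of the following:

(a) $w(R_i)\le\theta w(U)/\delta^2$.

(b) Every path from $r$ of length at most $t/\theta$ contains less than $\theta w(R_i)$ of the weight of $R_i$.

To prove (ii), we start with a truncated optimal solution. It gives a timetable of value at most $(1+\epsilon)\mathrm{OPT}$ with all times at most $1+5\delta/\epsilon\le a\delta$. We modify it once for each $i=1,\ldots,a-1$. No time will ever decrease, so the condition for an index remains true once it holds. Each modification will add at most $2\delta$ to the largest time. Hence all times stay at most $3a\delta\le\delta^2=2^m$.

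Let $C$ be the current timetable, let $t=2^i$, and let $Q=\{v\in U\setminus U_i\mid C(v)\le t\}$. Note that $Q\subseteq R_i$. We serve $Q$ by an excursion from a point $u$, to be chosen below. With $s=C(u)$ and a number $b\ge\max\{t,d(r,u)\}$, define
$$C'(v)=\begin{cases}s+b+C(v)&\text{if }v\in Q,\\ C(v)+4b&\text{if }v\notin Q\text{ and }C(v)>s,\\ C(v)&\text{otherwise.}\end{cases}$$
Every point of $Q$ now has a time larger than $t$. Time differences within $Q$ and within $U\setminus Q$ do not shrink. Let $v\in Q$ and $x\notin Q$. If $C(x)\le s$, then $C'(v)-C'(x)=(s-C(x))+b+C(v)$. If $C(x)>s$, then $C'(x)-C'(v)\ge(C(x)-s)+2b$. Both expressions are at least $d(x,u)+d(u,r)+d(r,v)\ge d(x,v)$. So $C'$ is a timetable.

In case (a), let $u$ be the last point and let $b=\delta$. Only the times in $Q$ change, and the largest time grows by at most $\delta+t\le2\delta$. The value grows by at most $\delta^2w(Q)\le\theta w(U)\le\theta\,\mathrm{val}(C)$.

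In case (b), let $R'=\{v\in R_i\mid C(v)>t/\theta\}$. The set $R_i\setminus R'$ contains $Q$ and lies on a path from $r$ of length at most $t/\theta$. Hence $w(R')\ge w(R_i)/2>0$ and $w(Q)\le2\theta w(R')$. Let $u$ be the earliest point of $R'$ and let $b=t$. The largest time grows by at most $4t\le2\delta$. Since $t<\theta s$, the value grows by
$$(s+t)\,w(Q)+4t\,w(\{C>s\})\le4\theta s\,w(R')+4\theta s\,w(\{C>s\})\le8\theta\,\mathrm{val}(C).$$

The final value is at most $(1+8\theta)^a(1+\epsilon)\mathrm{OPT}\le e^\epsilon(1+\epsilon)\mathrm{OPT}\le(1+5\epsilon)\mathrm{OPT}$. ∎

### 2.3. TRP on graphs of small treewidth.

As in [3, 21], we divide the tour into segments and charge every point at the end of its segment.

**DEFINITION 2.7.** *Let $r$ and the points be placed at vertices of an edge-weighted graph $\Gamma$, possibly several at one vertex. A $\kappa$-segmented solution in $\Gamma$ is a walk from $r$ through all points, divided into consecutive walks $\Pi_1,\ldots,\Pi_\kappa$. A point first visited by $\Pi_j$ has rounded completion time $1+c(\Pi_1)+\cdots+c(\Pi_j)$. The value is the weighted sum of these times.*

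If a walk traverses an edge at least three times, then we may delete two copies of the edge and take an Euler walk of what remains. This preserves the ends and the set of visited vertices. So any single segment can be *reduced* to traverse each edge at most twice.

The next lemma uses geometric rounding in a shallow tree decomposition, as in Lampis [17]. Skachkov and Dorn [22] use a related rounding in the Euclidean case.

**LEMMA 2.8.** *Let $\Gamma$ be a simple graph on $N$ vertices, given with a tree decomposition of width at most $t$, where $t\ge1$. Let its edge lengths be nonnegative integer multiples of $\lambda$ with sum at most $B\lambda$, where $B>N$. Then a $(1+\epsilon)$-approximate $\kappa$-segmented solution can be found in time*
$$2^{O(\kappa t^2)}\,(\epsilon^{-1}\log B)^{O(\kappa)}\,\mathrm{poly}(N,|I|).$$

*Proof.* Describe segment $j$ by its vertex set $X_j$, multiplicities in $\{0,1,2\}$ on the edges inside $X_j$, and its last vertex $y_j$. Let $y_0$ be the position of $r$. This describes a walk if and only if the multigraph on $X_j$ is connected, contains $y_{j-1}$ and $y_j$, and has $\{y_{j-1}\}\triangle\{y_j\}$ as its set of odd-degree vertices.

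By (K5), make the decomposition binary with $\tau=O(\log B)$ levels. Assign each edge to one node whose bag contains it. Let $\gamma=\epsilon/(2\tau)$ and $\mathcal R=\{0\}\cup\{\lambda(1+\gamma)^i\mid i\ge0\}$. Define the *estimate* of a segment at a node by adding its estimates at the children to its length on the edges of the node, and rounding up to $\mathcal R$. The estimate at the root is at least the true length and exceeds it by a factor of at most $(1+\gamma)^\tau\le1+\epsilon$. Only $O(\epsilon^{-1}\log^2B)$ estimates can occur.

Enumerate the root estimates $b_1,\ldots,b_\kappa$. A point $v$ then pays $w_v(1+b_1+\cdots+b_j)$, where $j$ is the first index such that $X_j$ contains its position. It pays infinity if there is no such index. We minimize the total payment by dynamic programming. A state of a node records the following about the part of each segment $j$ in the subtree of the node:

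1. the bag vertices in $X_j$, their degree parities, and their partition into components;
2. whether there is a component disjoint from the bag, which must then be the whole segment;
3. whether $y_j$ is a specified bag vertex, occurs only below the node, or lies elsewhere;
4. the estimate.

A transition combines states of the children with multiplicities for the $O(t^2)$ edges of the node. When a vertex leaves its topmost bag, its membership and parity conditions are checked and its points pay. At the root, each segment must be a single component and have estimate $b_j$. The numbers of guesses, states, and transitions are within the stated bound.

The payment of a solution is at least its value. For the guess that belongs to an optimal solution, that solution pays at most $1+\epsilon$ times its value. Hence a solution of minimum payment over all guesses is $(1+\epsilon)$-approximate. ∎

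### 2.4. Minor-free graphs.

The following theorem is proved in section 3. We write $F/Z$ for the graph obtained from $F$ by contracting the edges in $Z$.

**THEOREM 2.9.** *There is a constant $\ell_0=\ell_0(h)$ with the following property. Let $\ell\ge\ell_0$ be an integer and let $k=2^\ell$. Let $F$ be a connected simple $K_h$-minor-free graph with $M\ge1$ edges of unit length, where $\log M+2\le k$. Suppose that we are given a tree decomposition of $F$ with bags of size at most $k$, and prices $\mu:E(F)\to\{1,\ldots,k\}$.*

*Then in time $\mathrm{poly}(M,k)$ we can find a graph $\Gamma$ with edge lengths in $\{0,\ldots,M\}$, a tree decomposition of $\Gamma$ of width $O(\ell^{21})$, a set $Z$ of at most $M/k$ edges of $F$, and maps $\phi:V(F)\to V(\Gamma)$ and $\psi:V(\Gamma)\to V(F/Z)$ such that the following hold:*

(i) *The detours $\Delta(uv)=\max\{0,d_\Gamma(\phi(u),\phi(v))-1\}$ satisfy $\sum_{e\in E(F)}\mu(e)\Delta(e)\le\mu(E(F))/\ell$.*

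(ii) *The map $\psi$ does not increase distances, and $\psi\circ\phi$ is the contraction map.*

Let $T_j=(1+\epsilon)^j$, and let $\kappa=O(1/\epsilon^3)$ be the least integer with $T_\kappa\ge2^m$.

**Algorithm BOUNDED (TRP):**

1) **Select:** Compute the sets $U_1,\ldots,U_m$ of Lemma 2.6.

2) **Span:** Apply (K3) to each $U_i\cup\{r\}$. This gives connected subgraphs $H_i$ containing $r$ with $c(H_i)\le K2^i$, where $1\le K=\mathrm{poly}(1/\epsilon)$.

3) **Round:** Let $\lambda=\epsilon/(\kappa n^2)$. In $H_1\cup\cdots\cup H_m$, replace every edge $e$ by a path of $\lfloor c(e)/\lambda\rfloor+1$ edges of length $\lambda$. Call the result $H'$, and let $H_i'$ be the part that comes from $H_i$.

4) **Contract:** By (K4), partition $E(H')$ into $p=\lceil4K2^m\kappa/\epsilon\rceil$ classes. Let $Z_0$ be a smallest class, and let $F$ be $H'/Z_0$ with loops removed and parallel edges merged. Let $E_i\subseteq E(F)$ be the image of $E(H'_i)$, and let $M=|E(F)|$. By (K5), find a tree decomposition of $F$ with bags of size at most $k'=O(p^2)$.

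5) **Embed:** Let $\mu(e)=\max\{2^{m-i}\mid e\in E_i\}$. Let $\ell$ be the least integer with
$$\ell\ge\max\{\ell_0,\,2Km\kappa/\epsilon\}\quad\text{and}\quad 2^\ell\ge\max\{k',\,p,\,\log M+2\}.$$
Apply Theorem 2.9 and multiply the lengths in $\Gamma$ by $\lambda$. (If $M=0$, let $\Gamma=F$ and $Z=\emptyset$.) Place $r$ and the points at their images in $\Gamma$.

6) **Solve:** Apply Lemma 2.8 to $\Gamma$, and convert the result by Lemma 2.11.

#### 2.4.1. Analysis.

The graphs $H'$ and $F$ are $K_h$-minor-free, and all prices are at most $2^m\le2^\ell$. So the algorithm is well-defined. Step 3 adds at most $\epsilon/\kappa$ to the total length. Hence $c(H_i')\le2K2^i$ and $\lambda M\le c(H')\le4K2^m$. By the choice of $p$ and $\ell$,
$$\lambda|Z_0|\le\epsilon/\kappa\quad\text{and}\quad\lambda|Z|\le\epsilon/\kappa.\tag{2.1}$$
Further, $\lambda\mu(E(F))\le\sum_i2^{m-i}c(H'_i)\le2Km2^m$. Every edge of $E_i$ has price at least $2^{m-i}$, so Theorem 2.9(i) gives
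$$\lambda\sum_{e\in E_i}\Delta(e)\le2^{i-m}\,\frac{2Km2^m}{\ell}\le\frac{\epsilon\,2^i}{\kappa}\qquad(1\le i\le m).\tag{2.2}$$

**LEMMA 2.10.** *There is a $\kappa$-segmented solution in $\Gamma$ of value at most $(1+O(\epsilon))\mathrm{OPT}$.*

*Proof.* Take the timetable $C$ of Lemma 2.6. Put each point $v$ in the first block $j\ge1$ for which $C(v)\le T_j$. Then $j\le\kappa$ and $T_j\le(1+\epsilon)C(v)$. Let $i(j)=\min\{m,\lceil\log T_j\rceil\}$. All points of blocks $1,\ldots,j$ lie in $U_{i(j)}$, and $2^{i(j)}\le2T_j$.

Let $\Pi_j$ start at the last point of the earlier blocks, or at $r$ if there is none. Let it visit block $j$ in order of $C$ along shortest paths of $H_{i(j)}$. By the spanner property,
$$c(\Pi_1)+\cdots+c(\Pi_j)\le(1+\epsilon)(T_j-1).$$
Reduce $\Pi_j$ and move it to $H'$. This adds at most $2\epsilon/\kappa$ to its length. Map it to $F$, where it uses only edges of $E_{i(j)}$, and reduce it again. Finally, replace each edge $uv$ by a shortest path from $\phi(u)$ to $\phi(v)$ in $\Gamma$. By (2.2), this adds at most $4\epsilon T_j/\kappa$. Summing over the first $j\le\kappa$ segments shows that a point of block $j$ has rounded completion time at most $(1+7\epsilon)T_j$. ∎

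**LEMMA 2.11.** *Any $\kappa$-segmented solution in $\Gamma$ can be converted in polynomial time into a solution of the bounded instance whose value is at most $1+4\epsilon$ times as large.*

*Proof.* Regard $Z^*=Z_0\cup Z$ as a set of edges of $H'$. By (2.1), its length is at most $2\epsilon/\kappa$. By Theorem 2.9(ii), the segments map to consecutive walks in $H'/Z^*$ that are no longer and visit the images of the same points. Choose a preimage in $H'$ for the end of each walk, and take $r$ as the start of the first.

Consider one walk, with chosen ends $x$ and $y$, as a multiset of edges of $H'$. In each component of $(V(H'),Z^*)$ that it visits, an even number of vertices have the wrong degree parity for an $x$–$y$ walk. We can therefore correct all parities by adding each edge of a spanning tree of that component once or twice. The resulting multigraph is connected and has an Euler walk from $x$ to $y$ through all vertices of the visited components.

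Each segment grows by at most $4\epsilon/\kappa$. Hence each point is reached at most $4\epsilon$ after its rounded completion time, which is at least 1. Distances between points in $G$ are no larger than in $H'$. ∎

*Proof of Theorem 2.2.* By Lemmas 2.8, 2.10, and 2.11, Algorithm BOUNDED has ratio $1+O(\epsilon)$.

We have $M\le2^{\mathrm{poly}(1/\epsilon)}n^2$ and therefore $\ell\le\mathrm{poly}(1/\epsilon)+O(\log\log n)$. Steps 1 to 5 take time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O(1)}$. In step 6 we have $t=O(\ell^{21})$, $\kappa\le\ell$, $1/\epsilon\le\ell$, and $\log B=O(2^\ell)$. So that step takes time $2^{O(\ell^{43})}\mathrm{poly}(M,|I|)$. This is within the claimed bound, because
$$\ell^{43}\le\mathrm{poly}(1/\epsilon)+O((\log\log n)^{43})\le\mathrm{poly}(1/\epsilon)+O(\log n).$$
Now apply Lemma 2.4 and divide $\epsilon$ by a suitable constant. ∎

### 2.5. Generalizations and limits.

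**COROLLARY 2.12.** *The weighted TRP on points with rational coordinates in the Euclidean plane has a deterministic $(1+\epsilon)$-approximation algorithm with running time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O(1)}$.*

*Proof.* Draw the line segment between every two input points, including the origin, and put a vertex of weight zero at every crossing. The result is a planar graph with $O(n^4)$ vertices that preserves all distances between input points. Round its lengths up, by a factor of at most $1+\epsilon/3$, to rationals with a common denominator of polynomial bit length. Scale them to integers and apply Theorem 2.2 with accuracy $\epsilon/3$. ∎

A standard argument shows that an exponential dependence on a power of $1/\epsilon$ is needed under the exponential time hypothesis. The TRP on trees is NP-hard with polynomially bounded integer data [20]. So, for some constant $b$, a 3-SAT formula of size $s$ reduces to a tree instance with optimal value less than $s^b$. A scheme solves that instance exactly when $\epsilon=s^{-b}$. A running time of $2^{O((1/\epsilon)^{1/(2b)})}|I|^{O(1)}$ would thus decide 3-SAT in time $2^{O(\sqrt s)}$.

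We have not tried to optimize the polynomial in Theorem 2.2, and its degree is large. We leave open whether the dependence on $n$ can be made nearly linear on planar graphs while keeping the factor $2^{\mathrm{poly}(1/\epsilon)}$.

## 3. An embedding theorem.

We now prove Theorem 2.9 and use its notation. We take $\ell_0$ large enough that each fixed polynomial in $\ell$ that occurs below is at most $k$.

The graph is halved recursively, and every cut edge is rerouted through one of a few *portals*. Separators made of clusters were used for this purpose in [11]. Choosing portals by means of balls of equal measure is as in [18], and our clusters come from region growing [14]. If every edge paid for detours at every level, then the number of portals would have to grow with the depth $\log M$. The new ingredient is a potential that makes each edge pay at only $O(\ell^2)$ levels. It is a discrete Hardy–Littlewood maximal function, and we use it together with Vitali's covering argument. Ratios of length to radius also play a role in [4].

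### 3.1. Active and quiet vertices.

Let $X$ be a connected subgraph of $F$ with $\Lambda\ge1$ edges. In sections 3.1 and 3.2, distances $d$ and closed balls $B(v,R)$ are taken in $X$. For a vertex $v$, let $\mu_X(v)$ be the total price of the edges of $X$ at $v$, and extend $\mu_X$ additively to vertex sets. Define
$$\Phi_X(v)=\min\Big\{k^6,\ \max_{y\in\{1,2,\ldots\}}\frac{\mu_X(B(v,y-1))}{y}\Big\}.$$
Then $1\le\Phi_X(v)\le k^6$. Call $v$ *quiet* in $X$ if there is an integer $y_v$ with
$$1\le y_v\le\Lambda/k^9\quad\text{and}\quad\mu_X(B(v,y_v-1))\ge y_v\,\Phi_X(v)/2.\tag{3.1}$$
Otherwise, call $v$ *active*. Fix one $y_v$ for each quiet vertex. Let $A_X$ be the set of edges of $X$ with two active ends, and let $\rho_0=\Lambda/k^5$.

**LEMMA 3.1.** *Let $X_1\supseteq\cdots\supseteq X_t$ be connected subgraphs of $F$ that contain $v$ and have at least one edge. Suppose that each has at most half as many edges as its predecessor. Then $v$ is active in $O(\ell^2)$ of them.*

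*Proof.* Passing to a subgraph can only shrink balls and vertex prices, so $\Phi_{X_i}(v)$ is nonincreasing in $i$.

Suppose that $v$ is active in $X_i$ and that $i'=i+9\ell+1\le t$. The maximum in the definition of $\Phi_{X_{i'}}(v)$ is attained at some
$$y\le|E(X_{i'})|+1\le2|E(X_{i'})|\le|E(X_i)|/k^9.$$
The ratio for this $y$ is at least as large in $X_i$. There it is less than $\Phi_{X_i}(v)/2$, because $v$ is active. Hence $\Phi_{X_{i'}}(v)<\Phi_{X_i}(v)/2$.

Since the potential lies between 1 and $2^{6\ell}$, each residue class modulo $9\ell+1$ contains at most $6\ell+1$ indices at which $v$ is active. ∎

**LEMMA 3.2.** *In polynomial time we can find a set $W$ of quiet vertices such that the balls $B(u,2y_u-2)$, $u\in W$, cover all quiet vertices, and the following holds. If $\rho\ge\rho_0$ and $W'\subseteq W$ has diameter at most $\rho$, then $\sum_{u\in W'}y_u\le4\rho$.*

*Proof.* Scan the quiet vertices by nonincreasing $y_u$. Add $u$ to $W$ if $B(u,y_u-1)$ is disjoint from the balls chosen before. The ball of a rejected vertex meets a chosen ball of at least the same radius. This gives the covering property.

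Let $W'$ be nonempty, and let $Y$ be the union of the disjoint balls $B(u,y_u-1)$, $u\in W'$. For every $u\in W'$, we have $Y\subseteq B(u,y-1)$ with $y=\lfloor\rho\rfloor+\max_{u'\in W'}y_{u'}\le2\rho$. Moreover, $\mu_X(Y)/(2\rho)\le2k\Lambda/(2\rho_0)=k^6$. So $\Phi_X(u)\ge\mu_X(Y)/(2\rho)$, and (3.1) gives
$$y_u\le4\rho\,\frac{\mu_X(B(u,y_u-1))}{\mu_X(Y)}.$$
Sum this over $W'$. ∎

### 3.2. A separator lemma.

**LEMMA 3.3.** *In polynomial time we can find sets $P,S\subseteq V(X)$ and $D\subseteq E(X)$, and a portal $p_e\in P$ for each $e\in D$, such that the following hold:*

(a) *$|P|=O(\ell^{20})$, $|S|\le k^2$, and $|D|\le k^6$.*

(b) *Every component of $X-D-S$ has at most $\Lambda/2$ edges.*

(c) *$\sum_{v\in S}d(v,P)\le\Lambda/k^3$.*

(d) *$\sum_{e=uv\in D}\mu(e)\big(d(u,p_e)+d(p_e,v)\big)\le O(\ell^{-4})\,\mu(A_X)+4\Lambda/k^2$.*

*Proof.* Let $q=\ell^6$ and $g=q^3$.

**The first portals.** Put $\nu(e)=1/\Lambda+\mu(e)/\mu(A_X)$ for $e\in A_X$, and $\nu(e)=1/\Lambda$ for the other edges of $X$. Let $\nu(v)$ be the sum over the edges at $v$, and extend $\nu$ additively to vertex sets. Then $2\le\nu(V(X))\le4$.

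Let $\rho(v)$ be the least nonnegative integer with $\nu(B(v,\rho(v)))\ge1/g$. Scan the vertices by nondecreasing $\rho(v)$, and add $v$ to $P_0$ if this ball is disjoint from those chosen before. Then $|P_0|\le4g$. The function $z(v)=d(v,P_0)$ is 1-Lipschitz and satisfies $z(v)\le2\rho(v)$. Hence
$$\nu(B(v,R))<1/g\quad\text{whenever}\quad0\le R<z(v)/2.\tag{3.2}$$

**Items.** An *item* is a vertex set with a *mass* and a *span*, where the span is at least its diameter. There are two kinds:

- every edge $e$, with span 1 and mass $\nu(e)$;
- every ball $B(u,2y_u)$ with $u\in W$ and $z(u)\ge\rho_0/2$, with span $4y_u$ and mass $4y_u/(g\,z(u))$.

Here $W$ is the set from Lemma 3.2. All balls $B(u,2y_u)$ have radius at most $2\rho_0/k^4$.

The total mass is $O(\ell)$. Indeed, the edges have mass at most 2. Group the centers of the ball items by a nearest vertex of $P_0$ and by the integer $i\ge0$ with $2^{i-1}\rho_0\le z(u)<2^i\rho_0$. Since $z(u)\le\Lambda$, there are $O(g\ell)$ groups. A group has diameter at most $2^{i+1}\rho_0$, so by Lemma 3.2 its mass is $O(1/g)$.

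**Growing regions.** Initially all vertices are unassigned. While there is an unassigned vertex $v$ with $z(v)>\rho_0$, perform a step with *center* $v$ and *scale* $z=z(v)\ge1$. The step chooses $R\in[z/20,z/10]$ and assigns the unassigned vertices of $B(v,R)$ to a new *region*.

An item is *intact* if none of its vertices is assigned yet. The step *meets* an intact item if the region contains a vertex of it. It *splits* the item if it meets it but the region does not contain it. The *penalty* for splitting an item $J$ is $z\cdot\mathrm{mass}(J)/\mathrm{span}(J)$. With $\sigma=1/(40gk^5)$, we choose $R$ such that
$$\text{penalty of the step}\le O(\ell)\,\big(\sigma+\text{mass of the items met in the step}\big).\tag{3.3}$$

To see that this is possible, consider
$$f(R)=\sigma+\sum_{J\text{ intact}}\mathrm{mass}(J)\,\min\Big\{1,\frac{\max\{0,R-d(v,J)\}}{\mathrm{span}(J)}\Big\}.$$
This function is continuous, piecewise linear, and nondecreasing, with values between $\sigma$ and $O(\ell)$. So $\ln f$ increases by $O(\ell)$ in total. Hence for some $R$ in the interval the right derivative satisfies $zf'(R)\le O(\ell)f(R)$. An item that is split at radius $R$ has $d(v,J)\le R<d(v,J)+\mathrm{span}(J)$, so the penalty is at most $zf'(R)$. Only items that are met contribute to $f(R)-\sigma$. This proves (3.3). The algorithm finds $R$ by trying all distinct regions.

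The centers are more than $\rho_0/20$ apart, and $X$ has a spanning closed walk of length $2\Lambda$. So there are at most $40k^5$ steps, and the terms $\sigma$ add up to at most $1/g$. Every item is met at most once. Hence the total penalty is $O(\ell^2)$.

If a ball with center $u$ is split at scale $z$, then $z(u)\le2z$, and its penalty is at least $1/(2g)$. So $O(g\ell^2)=O(\ell^{20})$ balls are split. Let $P$ consist of their centers and $P_0$.

Let $D_0$ be the set of split edges. For $e=uu'\in D_0$, define
$$\mathrm{cost}(e)=\nu(e)\,(z(u)+z(u')).$$
An edge $uu'$ with an end in a region of scale $z$ satisfies $0.9z\le z(u)+z(u')\le2.2z+1\le4z$. So the cost of a split edge is at least $0.9k^{-5}$ and at most four times its penalty. It follows that $\mathrm{cost}(D_0)=O(\ell^2)$ and $|D_0|\le k^6$.

**Every region is cheap.** Consider a region with center $v$ and scale $z$. By (3.2), its $\nu$-measure is less than $1/g$. We claim that the edges of $D_0$ with an end in it have total cost $O(\ell/g)$.

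If $z\le100$, then each such edge costs at most $400\nu(e)$, and the claim follows. Let $z>100$. Such an edge was split in a step, with center $v'$ and scale $z'$, whose region contains one of its ends. Then $d(v,v')\le0.11z+0.1z'$ and $z'\le z+d(v,v')$. Hence $z'\le1.24z$, and the region of that step lies in $B(v,0.36z)$.

By (3.2), the edges met in all these steps have total mass less than $1/g$. The balls met in these steps have their centers $u$ in $B(v,0.4z)$, where $z(u)\ge0.6z$. By Lemma 3.2 with $\rho=z$, their total mass is $O(1/g)$. Summing (3.3) over these steps proves the claim.

**The unassigned vertices.** Let $X_0$ be the set of vertices that are never assigned. They satisfy $z(v)\le\rho_0$. The *load* of $v\in X_0$ is $\nu(v)$ plus the cost of the edges of $D_0$ at $v$. The total load is $O(\ell^2)$.

Restrict the given tree decomposition to $X_0$ and root it. Repeatedly take a lowest node whose subtree still holds more than a fraction $1/g$ of the initial load, add its bag to $S$, and discard the vertices in its subtree. This happens at most $g$ times. So $|S|\le gk\le k^2$, and every component of $X[X_0]-S$ has load $O(\ell^2/g)$. Property (c) follows from $k^2\rho_0=\Lambda/k^3$.

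**Choosing the separator.** Call the components of $X-D_0-S$ *clusters*. The set $D_0$ consists exactly of the edges that leave a region. So every cluster lies in a region or is a component of $X[X_0]-S$. The cost of a cluster is the cost of the edges of $D_0$ with an end in it. We have shown that every cluster has cost and $\nu$-measure $O(\ell^2/g)$, and that the costs add up to $O(\ell^2)$.

Contracting the clusters in $X-S$ gives a $K_h$-minor-free graph $Q$. Partition its vertices into $q$ classes by (K4), and delete a cheapest class. By (K5), find a tree decomposition of width $O(q^2)$ of the rest. Weigh each cluster by the sum of its degrees in $X$, so that the total weight is at most $2\Lambda$. As in every tree decomposition, some bag leaves only components of at most half the total weight. Delete such a bag as well.

Let $D$ be the set of edges of $D_0$ with an end in a deleted cluster. Then (a) holds, and
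$$\mathrm{cost}(D)=O(\ell^2/q+q^2\ell^2/g)=O(\ell^{-4}).\tag{3.4}$$
A component of $X-D-S$ either is a deleted cluster or lies in a remaining component of $Q$. In the first case its $\nu$-measure is at most 1, and in the second case its weight is at most $\Lambda$. In both cases its degree sum is at most $\Lambda$. This proves (b).

**The detours.** For $e=uv\in D\cap A_X$ with $z(u)\le z(v)$, let $p_e$ be a vertex of $P_0$ nearest to $u$. Since $z(u)+z(v)$ is a positive integer,
$$d(u,p_e)+d(p_e,v)\le2z(u)+1\le2(z(u)+z(v)).$$
Also $\mu(e)\le\mu(A_X)\nu(e)$. By (3.4), these edges contribute $O(\ell^{-4})\mu(A_X)$ to the sum in (d).

An edge $e\in D\setminus A_X$ has a quiet end, so both ends lie in $B(u,2y_u)$ for some $u\in W$. One end lies in a region and thus has $z$-value at least $0.9\rho_0$. Hence $z(u)\ge\rho_0/2$, and the ball is an item. It contains an assigned vertex, so some step meets it. That step splits it, since otherwise both ends of $e$ would lie in one region. Therefore $u\in P$, and we put $p_e=u$. These edges contribute at most $k^6\cdot k\cdot4\Lambda/k^9=4\Lambda/k^2$. ∎

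### 3.3. Construction and analysis of the embedding.

#### 3.3.1. The recursion.

Let $\Lambda_j=M/2^j$, $j^*=\lfloor\log M\rfloor+1$, and $s=10\ell$. We dismantle $F$ in rounds $j=0,\ldots,j^*$. There are at most $k$ rounds. The *pieces* of round $j$ are the components of the graph that remains at the start of that round. A piece is *large* if it has more than $\Lambda_j/2$ edges.

In round $j<j^*$, apply Lemma 3.3 to every large piece $X$, and denote the resulting sets by $P_X$, $S_X$, and $D_X$. The edges of $D_X$ are called *cut*. Their ends and the vertices of $S_X$ are *marked* in round $j$. A vertex is *old* in round $j$ if it was marked in round $j-s$ or earlier. Delete all sets $D_X$ and $S_X$, together with every old vertex that is still present.

By Lemma 3.3(b), the pieces of round $j$ have at most $\Lambda_j$ edges. The pieces of round $j^*$ are thus single vertices, and we delete them in that round. The pieces form a rooted tree: the parent of a piece is the piece of the previous round that contains it.

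Round $j$ has at most $2^{j+1}$ large pieces, and each marks at most $3k^6$ vertices. So the number $o_j$ of vertices that are old in round $j$ satisfies
$$o_j\le3k^6\,2^{j-s+2}=12\cdot2^j/k^4.\tag{3.5}$$

#### 3.3.2. Rerouting the cut edges.

Define a graph $\Gamma_0$ as follows. Its vertices are those of $F$ and a *copy* $(X,p)$ for every large piece $X$ and every $p\in P_X$. A copy $(X,p)$ is *located* at $p$, and a vertex of $F$ is located at itself. Keep all uncut edges of $F$. Replace each $e=uv\in D_X$ by two edges joining $(X,p_e)$ to $u$ and to $v$. The length of every edge is the distance in $F$ between the locations of its ends.

The *bag* of a piece $Y$ of round $j$ consists of

1. the copies $(X,p)$ for which $X$ is $Y$ or an ancestor of $Y$ from round $j-s$ or later;
2. the vertices of $Y$ that are deleted in round $j$;
3. the vertices deleted before round $j$ that are joined to $Y$ by an uncut edge of $F$.

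**LEMMA 3.4.** *These bags form a tree decomposition of $\Gamma_0$.*

*Proof.* Let $Y_v$ be the piece in which $v$ is deleted. Consider an uncut edge $uv$, where $v$ is deleted no later than $u$. The edge is present until $v$ is deleted, so $u\in Y_v$. Then $v$ lies in the bag of every piece on the path from $Y_v$ down to $Y_u$. In particular, the bag of $Y_u$ contains both ends. The bags that contain $v$ are exactly that of $Y_v$ and those on such paths, so they form a subtree. The bags that contain a given copy form a subtree by definition.

Finally, let $u$ be an end of an edge $e\in D_X$ that is cut in round $j$. Then $u$ is deleted by round $j+s$, in $X$ or in a descendant of $X$. So the bag of $Y_u$ contains both $u$ and $(X,p_e)$. ∎

#### 3.3.3. Reducing the width.

We now define *links*, each joining two vertices of a common bag. The length of a link is the distance in $F$ between the locations of its ends.

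- Link each $v\in S_X$ to the copy $(X,p)$ of a nearest portal $p\in P_X$.
- For a piece $Y$ of round $j$, let $O_Y$ be the set of vertices of $F$ in its bag that are old in round $j$. Call $Y$ *crowded* if $|O_Y|>2c_h$. In that case, link one vertex of $O_Y$ to all the others.

**LEMMA 3.5.** *The links have total length at most $M/k$.*

*Proof.* By Lemma 3.3(c), the links of the first kind have total length at most $M/k^3$ per round.

Suppose that round $j$ has $n_j$ crowded pieces, and let $N_j$ be the sum of $|O_Y|$ over them. Then $n_j\le N_j/(2c_h)$. Old vertices inside the pieces contribute at most $o_j$ to $N_j$. Every other contribution is an adjacency between a crowded piece and an old vertex that was deleted earlier. After contracting the crowded pieces, these adjacencies are the edges of a simple minor of $F$ on at most $n_j+o_j$ vertices. By (K6),
$$N_j\le o_j+c_h(n_j+o_j)\le N_j/2+(c_h+1)o_j.$$
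So $N_j=O(o_j)$.

A link of the second kind in round $j$ has length at most $\Lambda_j+2\le5\Lambda_j$, since $\Lambda_j\ge1/2$. By (3.5), these links have total length $O(M/k^4)$ per round. Summing both kinds over at most $k$ rounds gives $O(M/k^2)\le M/k$. ∎

*Proof of Theorem 2.9.* Let $\Gamma$ arise from $\Gamma_0$ by identifying the two ends of every link, deleting loops, and keeping a shortest edge from each parallel class. Let $\phi$ send each vertex of $F$ to its class. Linked vertices share a bag, so the images of the bags form a tree decomposition of $\Gamma$.

Consider the bag of a piece $Y$ of round $j$. It contains $(s+1)\cdot O(\ell^{20})=O(\ell^{21})$ copies. Its old vertices form at most $2c_h$ classes. Apart from the single vertex of $Y$ when $j=j^*$, every other vertex in the bag belongs to a set $S_X$, where $X$ is $Y$ or an ancestor from a round after $j-s$. Such a vertex is identified with a copy in the same bag. Hence the width is $O(\ell^{21})$.

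Let $Z$ be the union of one shortest path of $F$ for each link, joining the locations of its ends. By Lemma 3.5, $|Z|\le M/k$. Let $\psi$ send a class to the common image in $F/Z$ of the locations of its members. The length of every edge of $\Gamma_0$ is the distance between the locations of its ends, so $\psi$ does not increase distances. By construction, $\psi\circ\phi$ is the contraction map. This proves (ii).

An uncut edge has detour zero. An edge $e=uv\in D_X$ has detour at most $d_X(u,p_e)+d_X(p_e,v)$. By Lemma 3.3(b), the large pieces that contain a given vertex form a chain as in Lemma 3.1. So every edge belongs to $O(\ell^2)$ of the sets $A_X$. The pieces of one round have at most $M\le\mu(E(F))$ edges together. Summing Lemma 3.3(d) over all large pieces gives
$$\sum_e\mu(e)\Delta(e)\le O(\ell^{-2})\,\mu(E(F))+\frac{4M}{k}\le\frac{\mu(E(F))}{\ell},$$
provided that $\ell_0$ is large enough. This proves (i). There are $O(Mk)$ pieces, and each is handled in polynomial time. ∎
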